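# ADMISSIBLE AND ASYMPTOTICALLY OPTIMAL COMPOUND ESTIMATION IN BOUNDED GAUSSIAN SHIFT EXPERIMENTS OF ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

For $n$ Gaussian observations with means in a ball of fixed radius in $\mathbb R^d$, a Bayes estimator versus a hyperprior mixture of iid priors is shown to attain asymptotically the least risk available to estimators equivariant under permutations and rotations. The convergence is uniform in the means and in $d$, and the estimator is admissible. If the radius is at least 5, the minimax regret in the least favorable dimension is $\exp\{-(\log n\log\log n)^{1/2}\}$, up to constant factors in the exponent. It therefore tends to zero, but more slowly than every negative power of $n$. A dimension-free robustness inequality for Bayes estimators is derived along the way.

*Key words and phrases.* Compound Bayes rules, equivariant envelope, admissibility, least favorable hyperprior, Gaussian shift experiment, high dimension, phase transition.

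## 1. Introduction, notation and preliminaries.

Majumdar (1996) obtained admissible and asymptotically optimal compound rules for a Gaussian shift parameter confined to a compact subset of a Hilbert space. This paper shows what remains possible when the parameter is only bounded and its dimension is unrestricted. After fixing notation, we describe the problem and the appropriate envelope, summarize the results, relate them to earlier work, and introduce the Bayes rules to be used.

The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the positive semidefinite order. We write $Pf$ for $\int f\,dP$ and identify sets with their indicators. Kullback–Leibler divergence and mutual information are denoted by $\mathrm{KL}$ and $I$. The letter $Z$, with or without subscripts, denotes independent standard Gaussian noise of the appropriate shape. For a prior $\pi$ on a Euclidean space, $P_\pi$ is the law of $\theta+Z$ when $\theta\sim\pi$, and $\tau_\pi$ is the posterior mean of $\theta$. Positive constants $c,C$ may change from line to line and depend at most on the radius $D$ below, as does the meaning of "large $n$." Put
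$$\kappa_n:=(\log n\,\log\log n)^{1/2},\qquad n\ge3 .$$

Let $\Theta:=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$. The compound parameter $\boldsymbol\theta\in\Theta^n$ is the $n\times d$ matrix with rows $\theta_1,\dots,\theta_n$. We observe $\mathbf X=\boldsymbol\theta+Z$, and an estimator $\mathbf t$ has risk
$$R_n(\mathbf t,\boldsymbol\theta):=n^{-1}E\|\mathbf t(\mathbf X)-\boldsymbol\theta\|^2 .$$
Robbins (1951) asked for rules whose risk approaches the *simple envelope* $r(G_n)$, the component Bayes risk versus the empirical distribution $G_n$ of the rows. This is impossible once $d/n$ is bounded away from zero. Indeed, if all rows are equal, then $r(G_n)=0$, whereas the minimax risk for estimating the common row is of order $\min(D^2,d/n)$. The envelope of permutation equivariant rules is unattainable for the same reason.

Both envelopes use only part of the symmetry of the problem, which is invariant under $\mathbf x\mapsto\Pi\mathbf xO$ for every permutation matrix $\Pi$ and every orthogonal $O$. Call $\mathbf t$ *equivariant* if $\mathbf t(\Pi\mathbf xO)=\Pi\mathbf t(\mathbf x)O$ for all $\Pi$ and $O$. Define the *equivariant envelope* and the *modified regret* by
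$$\psi(\boldsymbol\theta):=\inf\{R_n(\mathbf t,\boldsymbol\theta):\mathbf t\text{ equivariant}\},\qquad D_n(\mathbf t,\boldsymbol\theta):=R_n(\mathbf t,\boldsymbol\theta)-\psi(\boldsymbol\theta).$$
Thus $\psi$ is the risk of an oracle who knows the configuration $\{\theta_1,\dots,\theta_n\}$ exactly, apart from its labeling and orientation. This oracle does at least as well as singular value shrinkage, or any equivariant clustering or mixture method, even when these are tuned with knowledge of $\boldsymbol\theta$. When $d=o(n)$, attaining $\psi$ implies attaining the simple envelope (Remark 3.1).

Our main result is that, for large $n$,
$$e^{-131\kappa_n}\ \le\ \sup_{d\ge1}\ \inf_{\mathbf t}\ \sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t,\boldsymbol\theta)\ \le\ Ce^{-\kappa_n/1600}.\tag{1.1}$$
The upper bound holds for every $D$ and is achieved by an admissible estimator, Bayes versus a hyperprior mixture of iid priors (Section 3). Nothing is assumed about the rank, spectrum or cluster structure of $\boldsymbol\theta$. The lower bound holds for $D\ge5$ (Section 4). The constants in the exponents have not been optimized, and we make no claim of efficient computability.

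Hyperprior Bayes rules for compact components were studied by Gilliland, Hannan and Huang (1976), Datta (1991) and Majumdar (1996). In fixed dimension the regret is now known to be $n^{-1}$ up to logarithmic factors; see Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Polyanskiy and Wu (2021), and, for Bayes rules, Ignatiadis and Kankanala (2026). The multivariate bounds grow exponentially with $d$. The simple and permutation envelopes are compared by Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). For $d$ proportional to $n$, Miolane (2017) computes the limiting Bayes risk in low rank models with known priors. The closest adaptive result is that of Zhong, Su and Fan (2022), whose procedure matches message passing with known priors when the rank is fixed and the components are above the spectral threshold. (Their procedure can also exploit structure in a preferred basis of $\mathbb R^d$, which we do not consider.) In contrast, (1.1) concerns the best of all equivariant rules, and it holds uniformly, including at thresholds.

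If $\pi$ is an invariant prior on $\Theta^n$, then $\tau_\pi$ is equivariant. Let $\pi_{\boldsymbol\theta}$ be the uniform distribution on the orbit of $\boldsymbol\theta$. The risk of an equivariant rule is constant on orbits, so $\tau_{\pi_{\boldsymbol\theta}}$ attains $\psi(\boldsymbol\theta)$ and
$$D_n(\mathbf t,\boldsymbol\theta)=n^{-1}P_{\pi_{\boldsymbol\theta}}\|\mathbf t-\tau_{\pi_{\boldsymbol\theta}}\|^2\quad\text{for equivariant }\mathbf t.\tag{1.2}$$
Let $\Omega$ be the set of probabilities on $\Theta$, with the topology of weak convergence. For a hyperprior $\Lambda$ on $\Omega$, put $\beta_\Lambda:=\int\omega^n\,d\Lambda(\omega)$ and $\mathbf t_\Lambda:=\tau_{\beta_\Lambda}$. Let $\nu_\omega$ be the law of $\boldsymbol\theta O$, where $\boldsymbol\theta\sim\omega^n$ and $O$ is an independent Haar orthogonal matrix. Call $\Lambda$ *invariant* if it is unchanged by the action of the orthogonal group on $\Omega$. In that case $\beta_\Lambda=\int\nu_\omega\,d\Lambda(\omega)$ and $\mathbf t_\Lambda$ is equivariant.

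## 2. The Gaussian shift experiment.

This section collects three standard identities, the robustness inequality (Theorem 2.1), and two entropy bounds.

Let $S$ and $f$ be bounded random vectors, let $\xi$ and $\eta$ be further random elements, and put $Y_s=\sqrt s\,S+Z$. Then
$$2\,\partial_sI(\xi;Y_s,\eta)=E\big\|E[S\mid\xi,Y_s,\eta]-E[S\mid Y_s,\eta]\big\|^2,\tag{2.1}$$
$$2\,\partial_s\mathrm{KL}\big(\mathrm{law}(Y_s,\eta)\,\|\,\mathrm{law}(Z,\eta)\big)=E\big\|E[S\mid Y_s,\eta]\big\|^2,\tag{2.2}$$
$$\partial_sE\big\|E[f\mid Y_s,\eta]\big\|^2=E\big\|\mathrm{Cov}(f,S\mid Y_s,\eta)\big\|^2.\tag{2.3}$$
The first two are conditional forms of the formula of Guo, Shamai and Verdú (2005). The third follows from the filtering equation of Fujisaki, Kallianpur and Kunita (1972) and the Itô isometry.

Identities of this kind control a regret after integration over the signal to noise ratio [see also Verdú (2010)]. We need control at one fixed ratio.

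**THEOREM 2.1 (Robustness of the Bayes estimator).** *Let $\pi$ and $\nu$ be priors on the ball of radius $\rho$ in a Euclidean space, and let $\ell:=\log(dP_\pi/dP_\nu)$. For every $a\ge1$,*
$$P_\pi\|\tau_\pi-\tau_\nu\|^2\le5\rho a+4\rho^2P_\pi[\ell>a].$$

PROOF. Since $\nabla\ell=\tau_\pi-\tau_\nu$,
$$P_\pi\big(\|\tau_\pi-\tau_\nu\|^2[\ell\le a]\big)=P_\pi\langle\nabla(\ell\wedge a),\tau_\pi\rangle-P_\nu\langle\nabla e^{\ell\wedge a},\tau_\nu\rangle .$$
In each term the posterior mean may be replaced by $\theta$, drawn from the corresponding prior. Gaussian integration by parts then turns the right side into
$$E_\pi\big((\ell\wedge a)\langle\theta,Z\rangle\big)-E_\nu\big(e^{\ell\wedge a}\langle\theta,Z\rangle\big),$$
with $\ell$ evaluated at $\theta+Z$.

Because $P_\pi\ell_-^2=P_\nu(e^\ell\ell_-^2)\le1$, the first term is at most $\rho(a+1)$. For the second, write $\langle\theta,Z\rangle=\|\theta\|\zeta$ with $\zeta$ standard normal. Since $P_\nu e^{\ell\wedge a}\le1$,
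$$E_\nu\big(e^{\ell\wedge a}|\zeta|\big)\le\sqrt{2a}+e^aE\big(|\zeta|\,[|\zeta|>\sqrt{2a}]\big)\le\sqrt{2a}+1 .$$
The two bounds add up to at most $5\rho a$. On $[\ell>a]$, use $\|\tau_\pi-\tau_\nu\|\le2\rho$. $\square$

In the compound problem $\rho=D\sqrt n$, so a log likelihood ratio of order $o(\sqrt n)$ is harmless. To bound such ratios we use the Hilbert space valued map
$$\Phi(x):=\bigoplus_{m\ge0}(3^m/m!)^{1/2}x^{\otimes m}.$$

**LEMMA 2.1.** *Let $\omega$ be a random prior on a Euclidean ball of radius $R$ and, given $\omega$, let $\mathbf U\sim P_\omega^n$. If the possible values of $\omega\Phi$ are covered by $N$ balls of radius $\varepsilon$, then*
$$I(\omega;\mathbf U)\le\log N+4e^{3R^2/2}n\varepsilon^2 .$$

PROOF. Let $p_\omega$ be the density of $P_\omega$ with respect to standard Gaussian measure, under which the norms below are taken. The degree $m$ Hermite component of $p_\omega-p_{\omega'}$ has squared $L_2$ norm $\|(\omega-\omega')x^{\otimes m}\|^2/m!$. Hypercontractivity [Nelson (1973)] therefore gives $\|p_\omega-p_{\omega'}\|_4\le\|\omega\Phi-\omega'\Phi\|$. Jensen's inequality gives $\|1/p_{\omega'}\|_2\le e^{3R^2/2}$. By the Cauchy–Schwarz inequality,
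$$\mathrm{KL}(P_\omega\|P_{\omega'})\le\chi^2(P_\omega\|P_{\omega'})\le e^{3R^2/2}\|\omega\Phi-\omega'\Phi\|^2 .$$
Choose one prior $\omega_i$ for each ball. As in Yang and Barron (1999),
$$I(\omega;\mathbf U)\le E\,\mathrm{KL}\Big(P_\omega^n\,\Big\|\,N^{-1}\sum_iP_{\omega_i}^n\Big)\le\log N+nE\min_i\mathrm{KL}(P_\omega\|P_{\omega_i}).\qquad\square$$

**LEMMA 2.2.** *Let $A\succeq0$, and let $\Psi$ be a $\lambda$-Lipschitz map from $\{A^{1/2}x:\|x\|\le D\}$ into a Hilbert space. The closed convex hull of the range of $\Psi$ is covered by $\exp(C\lambda^2\varepsilon^{-2}\,\mathrm{tr}A)$ balls of radius $\varepsilon$.*

PROOF. By the Sudakov–Fernique inequality, the range has Gaussian width at most $\lambda D(\mathrm{tr}A)^{1/2}$. Its closed convex hull has the same width. Now apply Sudakov's minoration. [For both inequalities, see Vershynin (2018), Chapter 7.] $\square$

## 3. Compound Bayes estimation in arbitrary dimension.

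We first choose the hyperprior. In Section 3.1, Proposition 3.1 reduces asymptotic optimality to a bound on a Bayes regret. That bound comes from Lemma 3.2 when $d$ is small and from Theorem 3.1 otherwise. Admissibility is treated in Section 3.2.

For $\omega\in\Omega$ and invariant $\Lambda$, define
$$\rho_n(\mathbf t,\omega):=n^{-1}P_{\nu_\omega}\|\mathbf t-\tau_{\nu_\omega}\|^2,\qquad\mathcal B(\Lambda):=\int\rho_n(\mathbf t_\Lambda,\omega)\,d\Lambda(\omega).$$
Note that $\mathbf t_\Lambda$ minimizes $\int\rho_n(\mathbf t,\omega)\,d\Lambda(\omega)$ over $\mathbf t$.

**LEMMA 3.1.** *There is an invariant hyperprior $\Lambda^*$ maximizing $\mathcal B$, and $\rho_n(\mathbf t_{\Lambda^*},\omega)\le\mathcal B(\Lambda^*)$ for every $\omega\in\Omega$.*

PROOF. This is the usual least favorable prior argument [compare Cannella, Teh, Han and Polyanskiy (2026)]. For $\Theta^n$-valued $\mathbf t$, the function $\rho_n(\mathbf t,\cdot)$ is continuous by dominated convergence. So $\mathcal B$ is upper semicontinuous on the compact convex set of invariant hyperpriors, and it has a maximizer $\Lambda^*$.

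Mix $\Lambda^*$ with the uniform law on the orbit of $\omega$, giving the latter weight $\varepsilon$, and call the result $\Lambda_\varepsilon$. Then
$$\mathcal B(\Lambda^*)\ge\mathcal B(\Lambda_\varepsilon)\ge(1-\varepsilon)\mathcal B(\Lambda^*)+\varepsilon\rho_n(\mathbf t_{\Lambda_\varepsilon},\omega).$$
Hence $\rho_n(\mathbf t_{\Lambda_\varepsilon},\omega)\le\mathcal B(\Lambda^*)$. As $\varepsilon\to0$, $\mathbf t_{\Lambda_\varepsilon}\to\mathbf t_{\Lambda^*}$ pointwise and boundedly. $\square$

### 3.1. Asymptotic optimality of $\mathbf t_{\Lambda^*}$.

**PROPOSITION 3.1.** *For all $\boldsymbol\theta\in\Theta^n$,*
$$D_n(\mathbf t_{\Lambda^*},\boldsymbol\theta)\le C\mathcal B(\Lambda^*)^{1/2}+Cn^{-1/2}\log n .$$

PROOF. We use Theorem 1.2 of Han and Niles-Weed (2024): if $\chi^2(P_i\|P_j)\le\delta$ for all $i,j\le n$, then the average of the $n!$ permuted products of $P_1,\dots,P_n$ has $\chi^2$ divergence at most $(1+\delta)^{1+\delta}-1$ from $(n^{-1}\sum P_i)^n$. Here $\delta=e^{4D^2}$ will do. A random rotation cannot increase the divergence. So, with $\pi=\pi_{\boldsymbol\theta}$ and $\nu=\nu_{G_n}$,
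$$\chi^2(P_\pi\|P_\nu)\le C.\tag{3.1}$$
By (1.2),
$$D_n(\mathbf t_{\Lambda^*},\boldsymbol\theta)\le2n^{-1}P_\pi\|\mathbf t_{\Lambda^*}-\tau_\nu\|^2+2n^{-1}P_\pi\|\tau_\nu-\tau_\pi\|^2 .$$
The integrands are at most $4nD^2$. By (3.1) and the Cauchy–Schwarz inequality, the first term is at most $C\rho_n(\mathbf t_{\Lambda^*},G_n)^{1/2}$, to which Lemma 3.1 applies. For the second, use Theorem 2.1 with $a=\log n$, noting that (3.1) gives $P_\pi[\ell>a]\le C/n$. $\square$

**LEMMA 3.2.** *Let $d\le n$, let $\Lambda$ be invariant, and let $\omega\sim\Lambda$ and $\boldsymbol\theta\sim\omega^n$. Then*
$$\mathcal B(\Lambda)\le n^{-1}E\|\mathbf t_\Lambda(\mathbf X)-\tau_{\omega^n}(\mathbf X)\|^2\le C(d/n)^{1/4}.$$

PROOF. The first inequality holds because knowing $\omega$ is at least as useful as knowing its orbit.

Let $\delta(s)$ be the difference between the Bayes risks, without and with knowledge of $\omega$, for estimating $\boldsymbol\theta$ from $\sqrt s\,\boldsymbol\theta+Z$ under loss $\|\cdot\|^2$. Since $\Phi$ is $C$-Lipschitz on $\Theta$, (2.1) and Lemmas 2.1 and 2.2 give
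$$\int_0^1\delta(s)\,ds=2I(\omega;\mathbf X)\le C\inf_\varepsilon(d\varepsilon^{-2}+n\varepsilon^2)\le C\sqrt{nd}.$$
The first Bayes risk decreases in $s$. The second is $nD^4$-Lipschitz, by (2.3) applied to each row. Thus $\delta(s)\ge\delta(1)-nD^4(1-s)$. Since also $\delta\ge0$, integrating over $1-(d/n)^{1/4}\le s\le1$ gives $\delta(1)\le Cn(d/n)^{1/4}$. $\square$

For the rest of this section, $n$ is large and
$$b:=e^{\kappa_n/200},\qquad k:=b^5,\qquad J:=\lfloor\sqrt{nb}\rfloor,$$
$$A:=\mathrm{diag}\big(8\min(1,k/j)\big)_{j\le J},\qquad B:=\mathrm{diag}(bn/j)_{j\le J}.$$
Call $\omega$ *aligned* if its second moment matrix is $\mathrm{diag}(\lambda_j)$ with $\lambda_1\ge\lambda_2\ge\cdots$. In that case $\lambda_j\le D^2/j$.

Theorem 3.1 will replace the unknown rotation by the known linear map $A^{1/2}$. Two lemmas prepare for it.

**LEMMA 3.3.** *Let $O$ have density proportional to $\exp\langle F,O\rangle$ with respect to Haar measure on the $d\times d$ orthogonal matrices, and let $M:=EO$. Then*
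$$MM^{\mathsf T}\preceq16d^{-2}FF^{\mathsf T}+23d^{-3/2}\|F\|\,I_d .$$

PROOF. By the singular value decomposition, we may take $F=\mathrm{diag}(\sigma_j)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$. Conjugation by diagonal sign matrices preserves the density, so $M$ is diagonal. Put $\sigma_*:=\sigma_{\lfloor d/2\rfloor+1}\le(2/d)^{1/2}\|F\|$.

Fix $l$, let $\mathcal S:=\{l\}\cup\{j:j>d/2\}$, and condition on the rows outside $\mathcal S$. Row $l$ then lies on the unit sphere of a fixed subspace of dimension at least $d/2$. Its density there is proportional to $e^{\sigma_lo_l}z(o)$, where $z(o)$ is the conditional Haar average of $\exp\sum_{j\in\mathcal S\setminus\{l\}}\sigma_jO_{jj}$.

The reflection $I_d-2vv^{\mathsf T}$ that exchanges two points of this sphere changes the last sum by at most $2\sigma_*\|Ov\|\|v\|=2\sigma_*$. So $\log z$ has oscillation at most $2\sigma_*$. Since $e^{\sigma_lo_l}$ has uniform average at least 1, the density of row $l$ is at most $e^{\sigma_lo_l+2\sigma_*}$.

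Let $g$ be the conditional mean of $o_l$. The divergence of row $l$ from the uniform law is then at most $\sigma_lg+2\sigma_*$. Under the uniform law, $Ee^{\lambda o_l}\le e^{\lambda^2/d}$. The entropy inequality therefore yields $g^2\le4d^{-1}(\sigma_lg+2\sigma_*)$, and hence
$$g^2\le16\sigma_l^2/d^2+16\sigma_*/d .$$
Jensen's inequality removes the conditioning. $\square$

**LEMMA 3.4.** *Let $d\ge J$, let $\omega$ be a random aligned prior, and let $\boldsymbol\theta'$ consist of the first $J$ columns of $\boldsymbol\theta\sim\omega^n$. Then $I(\omega;\boldsymbol\theta'A^{1/2}+Z)\le C\sqrt{n/b}$.*

PROOF. Put $K:=\lfloor e^{\kappa_n/10}\rfloor$ and $m_0:=\lfloor(\log n/\log\log n)^{1/2}\rfloor$. Then
$$K^{m_0}\le n^{1/10},\qquad C^{m_0}/m_0!=e^{-(1/2+o(1))\kappa_n}\le1/K.\tag{3.2}$$
Write a point of the ellipsoid $\{A^{1/2}x:\|x\|\le D\}$ as $\phi=\phi_1+\phi_2$, where $\phi_1$ keeps the first $K$ coordinates. Then $\|\phi\|\le3D$ and $\|\phi_2\|^2\le Ck/K$. Expand each $\phi^{\otimes m}$ into $2^m$ words in $\phi_1$ and $\phi_2$. Split $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ collects the words of length at most $m_0$ in which $\phi_2$ occurs at most once.

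A word of length $m$ with at least two factors $\phi_2$ has derivative of norm at most $mC^m(k/K)^{1/2}$. The components of $\Phi$ with $m>m_0$ together have squared Lipschitz constant at most $C^{m_0}/m_0!$. By (3.2), $\Phi_2$ is therefore $C(k/K)^{1/2}$-Lipschitz. Since $\mathrm{tr}A\le Ck\log n$, Lemma 2.2 covers the possible means of $\Phi_2$ by
$$\exp\{Ck^2(\log n)/(K\varepsilon^2)\}$$
balls of radius $\varepsilon$. We take $\varepsilon^2:=k\{\log n/(nK)\}^{1/2}$.

Next let $\phi$ be a row of $\boldsymbol\theta'A^{1/2}$, and let $\phi_3$ keep its coordinates beyond $n^{1/3}$. Given $\omega$, these coordinates are orthogonal in $L_2(\omega)$, with second moments at most $Ckn^{-2/3}$. For any tensor valued $g$, Bessel's inequality gives
$$\|\omega(\phi_3\otimes g)\|^2\le Ckn^{-2/3}\,\omega\|g\|^2 .$$
Deleting $\phi_3$ thus moves the mean of $\Phi_1$ by at most $Ck^{1/2}n^{-1/3}\le\varepsilon$. What remains lies in a ball of radius $C$ in a fixed subspace of dimension at most $(m_0+1)^2K^{m_0}n^{1/3}$. By (3.2), this ball is covered by $\exp(n^{0.45})$ balls of radius $\varepsilon$.

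Combining the two covers, Lemma 2.1 bounds the information by $Ck(n\log n/K)^{1/2}+n^{0.45}$. This is at most $C\sqrt{n/b}$, because $kK^{-1/2}\le2e^{-\kappa_n/40}$. $\square$

**THEOREM 3.1 (The information bound).** *Let $d\ge n/b$. Let $\omega$ have any distribution on $\Omega$ and, given $\omega$, let $\mathbf X\sim P_{\nu_\omega}$. Then*
$$I(\omega;\mathbf X)\le C\sqrt{n/b}.$$

PROOF. Rotating $\omega$ does not change $\nu_\omega$, so we may take $\omega$ aligned. Let $\boldsymbol\theta\sim\omega^n$ and let $O$ be Haar. Write $\boldsymbol\theta O=\boldsymbol\theta'O'+\boldsymbol\theta''O''$, where $\boldsymbol\theta'$ consists of the first $J$ columns of $\boldsymbol\theta$ and $O'$ of the first $J$ rows of $O$.

We interpolate to decoupled observations, in the manner of Guerra and Toninelli (2002) and Barbier and Macris (2019). Here the interpolated quantity is the information about the prior, and only an inequality is needed. For $t,u\in[0,1]$, let $\mathcal D$ consist of
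$$\sqrt{1-t}\,\boldsymbol\theta O+Z_1,\qquad\sqrt t\,\boldsymbol\theta'A^{1/2}+Z_2,\qquad\sqrt{t+u}\,B^{1/2}O'+Z_3,\tag{3.3}$$
and put $I(t,u):=I(\omega;\mathcal D)$. Then $I(0,u)\ge I(\omega;\mathbf X)$, and $I(1,u)\le C\sqrt{n/b}$ by Lemma 3.4.

Write $\hat f:=E[f\mid\omega,\mathcal D]$, $\bar f:=E[f\mid\mathcal D]$ and $\Delta f:=\hat f-\bar f$. By (2.1),
$$-2\,\partial_tI=E\|\Delta(\boldsymbol\theta O)\|^2-E\|(\Delta\boldsymbol\theta')A^{1/2}\|^2-E\|B^{1/2}\Delta O'\|^2.\tag{3.4}$$
Let $V_j$ be the $n\times d$ conditional covariance, given $(\omega,\mathcal D)$, between column $j$ of $\boldsymbol\theta$ and row $j$ of $O$. Then
$$\widehat{\boldsymbol\theta O}-\bar{\boldsymbol\theta}'\bar O'=(\Delta\boldsymbol\theta')\hat O'+\bar{\boldsymbol\theta}'\Delta O'+\sum_{j\le J}V_j+\widehat{\boldsymbol\theta''O''}.$$
Since $\overline{\boldsymbol\theta O}$ is the best $\mathcal D$-measurable approximation to $\widehat{\boldsymbol\theta O}$,
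$$E\|\Delta(\boldsymbol\theta O)\|^2\le4E\|(\Delta\boldsymbol\theta')\hat O'\|^2+4E\|\bar{\boldsymbol\theta}'\Delta O'\|^2+4E\Big\|\sum_{j\le J}V_j\Big\|^2+4E\big\|\widehat{\boldsymbol\theta''O''}\big\|^2.\tag{3.5}$$
We show that the first two terms are absorbed by the negative terms in (3.4), and that the last two are small.

*The first two terms.* By the bounded differences inequality, $\|\boldsymbol\theta^{\mathsf T}\boldsymbol\theta-n\,\mathrm{diag}(\lambda_j)\|\le C\sqrt{n\log n}$ with probability at least $1-n^{-2}$. The diagonal entries of $B$ are at least $\sqrt{nb}$, and $b/\log n\to\infty$. On this event, therefore,
$$4\boldsymbol\theta'^{\mathsf T}\boldsymbol\theta'\preceq B.\tag{3.6}$$

Stack the first and third observations in (3.3) as $Y=WO+Z$, where $W$ is $(n+J)\times d$. Given $(\omega,\boldsymbol\theta,\mathcal D)$, the matrix $O$ has the law in Lemma 3.3 with $F=W^{\mathsf T}Y$. With probability at least $1-n^{-2}$, $\|Z\|_{\rm op}^2\le C(n+d)$. Let $\mathcal G$ be the event that this bound and (3.6) both hold. On $\mathcal G$,
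$$\|Y\|_{\rm op}^2/d^2\le C(bn+d)/d^2\le Cb^3/n,\qquad\|W\|^2\le Cbn\log n,$$
and the leading $J\times J$ block of $W^{\mathsf T}W$ is at most $3B$. Moreover, $FF^{\mathsf T}\preceq\|Y\|_{\rm op}^2W^{\mathsf T}W$. For $M':=E[O'\mid\omega,\boldsymbol\theta,\mathcal D]$, Lemma 3.3 now gives
$$M'M'^{\mathsf T}\preceq Cb^4\,\mathrm{diag}(1/j)+Cb^{5/2}(\log n/n)^{1/2}I_J\preceq\mathrm{diag}(k/j).$$
Also $\|M'\|_{\rm op}\le1$ always. Splitting a vector into its coordinates with $j\le k$ and those with $j>k$, we obtain, on $\mathcal G$,
$$4M'M'^{\mathsf T}\preceq A.\tag{3.7}$$

By the conditional Jensen inequality, (3.6) and (3.7) imply
$$4\bar{\boldsymbol\theta}'^{\mathsf T}\bar{\boldsymbol\theta}'\preceq B+4nD^2P(\mathcal G^c\mid\mathcal D)I_J,\qquad4\hat O'\hat O'^{\mathsf T}\preceq A+4P(\mathcal G^c\mid\omega,\mathcal D)I_J .$$
Now $\|\Delta O'\|^2\le4J$, $\|\Delta\boldsymbol\theta'\|^2\le4nD^2$ and $P(\mathcal G^c)\le2n^{-2}$. Hence (3.4) and (3.5) yield
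$$-2\,\partial_tI\le C+4E\Big\|\sum_{j\le J}V_j\Big\|^2+4E\big\|\widehat{\boldsymbol\theta''O''}\big\|^2.\tag{3.8}$$

*The last two terms.* Let $e_j$ be the expected squared norm of column $j$ of $E[\boldsymbol\theta\mid\omega,O,\mathcal D]$. It does not depend on $u$. Given $(\omega,O)$, the rows $\theta_i$ are observed independently, as $T\theta_i+Z_i$ for a known linear map $T$ with $\|T\|_{\rm op}\le3$.

The coordinate functions, divided by $\lambda_j^{1/2}$ and omitted where $\lambda_j=0$, are orthonormal in $L_2(\omega)$. By Bessel's inequality, the sum of their squared posterior means is at most the squared $L_2(\omega)$ norm of the posterior density. By convexity of $\chi^2$, that squared norm has expectation at most
$$\iint e^{\|T(\theta-\vartheta)\|^2}d\omega(\theta)\,d\omega(\vartheta)\le e^{36D^2}.$$
Since $\lambda_j\le D^2/j$, it follows that
$$\sum_jje_j\le Cn.\tag{3.9}$$
Conditioning further on $O$ and using Jensen's inequality,
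$$E\big\|\widehat{\boldsymbol\theta''O''}\big\|^2\le\sum_{j>J}e_j\le Cn/J .$$

Finally, apply (2.3) to the third observation in (3.3), with $f$ equal to column $j$ of $\boldsymbol\theta$ and with $\omega$ included in $\eta$. Keep only the block of the covariance that belongs to row $j$ of $O'$, and integrate over $u$. This gives $(bn/j)\int_0^1E\|V_j\|^2du\le e_j$. By (3.9),
$$\int_0^1E\Big\|\sum_{j\le J}V_j\Big\|^2du\le J\sum_{j\le J}\frac{je_j}{bn}\le CJ/b .$$
Both $n/J$ and $J/b$ are of order $\sqrt{n/b}$. Integrating (3.8) over $t$ and $u$ completes the proof. $\square$

**THEOREM 3.2 (Asymptotic optimality).** *For every $D>0$ there is a constant $C$ such that, for all $n\ge3$ and $d\ge1$,*
$$\sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t_{\Lambda^*},\boldsymbol\theta)\le Ce^{-\kappa_n/1600}.$$

PROOF. We may assume that $n$ is large. By Proposition 3.1, it suffices to show that $\mathcal B(\Lambda^*)\le Cb^{-1/4}$. For $d<n/b$ this is Lemma 3.2.

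For $d\ge n/b$, apply Theorem 2.1 with $\pi=\nu_\omega$, $\nu=\beta_{\Lambda^*}$ and $\rho=D\sqrt n$. Since $P_\pi\ell_-\le1$, Markov's inequality gives $P_\pi[\ell>a]\le\{1+\mathrm{KL}(P_\pi\|P_\nu)\}/a$. Averaging over $\omega\sim\Lambda^*$ and using Theorem 3.1,
$$\mathcal B(\Lambda^*)\le Can^{-1/2}+Ca^{-1}\sqrt{n/b}.$$
Take $a=n^{1/2}b^{-1/4}$. $\square$

**REMARK 3.1 (The simple envelope).** For $d\le n$,
$$\psi(\boldsymbol\theta)\le r(G_n)+C(d/n)^{1/16}.$$
To see this, apply Lemma 3.2 with $\Lambda$ uniform on the orbit of $G_n$. By invariance, $n^{-1}P_{G_n}^n\|\mathbf t_\Lambda-\tau_{G_n^n}\|^2\le C(d/n)^{1/4}$. The integrand is symmetric in the rows. The theorem of Han and Niles-Weed and the Cauchy–Schwarz inequality therefore bound the corresponding expectation under $\boldsymbol\theta$ by $C(d/n)^{1/8}$. The claim follows because $\mathbf t_\Lambda$ is equivariant and $\tau_{G_n^n}$ has risk $r(G_n)$. Thus $\mathbf t_{\Lambda^*}$ is asymptotically optimal in Robbins's original sense whenever $d=o(n)$, which is the whole range in which any rule can be.

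### 3.2. Admissibility.

The distributions of $\mathbf X$ are mutually absolutely continuous and the loss is strictly convex. Hence $\mathbf t_{\Lambda^*}$ is, up to Lebesgue null sets, the only Bayes rule versus the proper prior $\beta_{\Lambda^*}$. A rule whose risk is nowhere larger would also be Bayes, and so would have the same risk function. Therefore $\mathbf t_{\Lambda^*}$ is admissible among all estimators, equivariant or not, for every $n$ and $d$.

## 4. Sharpness of the rate.

This section proves the lower bound in (1.1). Its notation is local, $n$ is large, and all constants are absolute.

The construction hides a direction $w$ along which a small fraction of the means are displaced. Recovery of $w$ sets in abruptly as the signal strength grows, as is familiar for sparse spiked models [Lesieur, Krzakala and Zdeborová (2017)]. Other coordinates carry a faint indication of which means are displaced, through a polynomial with too many coefficients to be learned. The oracle knows the polynomial and so reaches the threshold slightly earlier.

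Put
$$r:=\lceil e^{\kappa_n}\rceil,\qquad p:=r^{-30},\qquad d_0:=\lceil576np^2\rceil,\qquad d:=r+d_0 .$$
Let $m$ be the least integer with $N:=\binom rm\ge\sqrt n$. Then $m\sim\frac12(\log n/\log\log n)^{1/2}$, so $C^m=r^{o(1)}$ and $m^m\le r$. Since $N\le r\sqrt n$, we have $\sqrt n\le r^m\le r^2\sqrt n$.

For signs $\xi=(\xi_A)$ indexed by the $m$-subsets of $\{1,\dots,r\}$, let
$$f_\xi(\eta):=(16rN)^{-1/2}\sum_A\xi_A\prod_{j\in A}\eta_j .$$
By Hoeffding's inequality and a union bound over $\{\pm1\}^r$, at least half of all $\xi$ satisfy $|f_\xi|\le1/2$ on $[-1,1]^r$. Let $\xi$ be uniform among these.

Given $\xi$, generate iid pairs $(u_i,v_i)$ as follows. Draw $\eta$ uniformly from $\{\pm1\}^r$ and set $u=(\alpha_j\eta_j)_{j\le r}$, where $\alpha_j^2:=(r+j)/(2r^2)$. Let $v$ take each of the values $\pm1$ with probability $p\{1+f_\xi(\eta)\}/2$, and the value $0$ otherwise. Independently, let the rows of an $r\times d$ matrix $H$, together with $w$, be a uniformly distributed orthonormal $(r+1)$-frame. For $1\le s\le12$, put
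$$\theta_i:=\sqrt s\,(H^{\mathsf T}u_i+v_iw),\qquad X_i:=\theta_i+Z_i .$$
Then $\|\theta_i\|<5$ and, given $\xi$, the prior on $\boldsymbol\theta$ is invariant. Let $Q_\xi$ be the law of $\mathbf X$ given $\xi$, let $\bar Q:=EQ_\xi$, and let $Q^0$ be the law of $\mathbf X$ when every $v_i$ is replaced by zero.

Let $Y_i:=HX_i$, and let $X_i^\perp$ be the projection of $X_i$ on $\ker H$. Define
$$F(y):=f_\xi\big((\tanh(\sqrt s\,\alpha_jy_j))_{j\le r}\big),\qquad h(x):=e^{-s/2}\cosh(\sqrt s\,x)-1,$$
$$g(x,y):=1+p\{1+F(y)\}h(x),\qquad g_0(x):=1+ph(x).$$
Given $(\xi,H,w,Y_i)$, the density of $X_i^\perp$ with respect to standard Gaussian measure is $g(\langle w,\cdot\rangle,Y_i)$. Without conditioning on $Y_i$ it is $g_0(\langle w,\cdot\rangle)$, because $F(Y_i)$ has mean zero. For standard normal $\zeta,\zeta'$ with correlation $q$,
$$Eh(\mu+\zeta)=\cosh(\sqrt s\,\mu)-1,\qquad Eh(\zeta)h(\zeta')=\cosh(sq)-1.\tag{4.1}$$

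The monomials in $F(Y_1)$ are orthogonal. Their second moments $\gamma_A$ do not depend on $\xi$, and they lie between $(c/r)^m/(16rN)$ and $(C/r)^m/(16rN)$. Put
$$L=L(s):=np^2EF(Y_1)^2=np^2\sum_A\gamma_A,\qquad L_0:=\sqrt n\,p^2r^{-5}.$$
Uniformly in $s$,
$$rL_0\le L\le\sqrt n\,p^2,\qquad np^2\max_A\gamma_A\le p^2.\tag{4.2}$$
In particular, $L=n^{1/2-o(1)}$ and $L=o(\sqrt{d_0})$.

Let $\sigma_H$ be the uniform law on the unit sphere of $\ker H$, and put
$$\mathcal L(z):=\prod_ig(\langle z,X_i\rangle,Y_i),\qquad\mathcal K(s):=E\log\int\mathcal L\,d\sigma_H .$$
Define $\mathcal K_0(s)$ in the same way with $g_0$ in place of $g$. Thus $\mathcal K$ is the mean divergence of $Q_\xi$ from $Q^0$ when $H$ is also observed, and
$$\mathcal K-\mathcal K_0=I(\mathbf Y;\mathbf X^\perp\mid\xi,H)\le I(\mathbf Y;\mathbf X^\perp\mid\xi,H,w)\le CL.\tag{4.3}$$
The first inequality uses the independence of $\mathbf Y$ and $w$, and the second uses $\mathrm{KL}\le\chi^2$ in each row. Relation (4.3) also holds with $\xi$ fixed at any value.

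**LEMMA 4.1.** *There are $1\le s_1<s_2\le12$ such that*
$$s_2-s_1\le C/L_0,\qquad\mathcal K(s_1)=L_0,\qquad\mathcal K(s_2)-\mathcal K_0(s_2)\ge cL(s_2).$$

PROOF. In this proof $\xi$ and $H$ are treated as observed. Write $q=\langle z,w\rangle$.

*Locating the threshold.* If $s|q|\le1$, then by (4.1),
$$E[\mathcal L(z)\mid\xi,H,w]\le\{1+\tfrac54p^2(\cosh(sq)-1)\}^n\le e^{d_0q^2/4}.$$
The right side has $\sigma_H$-integral at most $\sqrt2$, since the even moments of $\sqrt{d_0}\,q$ are at most Gaussian. Hence $\mathcal K(1)\le1$ and, for every $s$,
$$E\int[\,|q|\le1/12\,]\,\mathcal L\,d\sigma_H\le\sqrt2.\tag{4.4}$$
The same bound holds with fewer rows, or with $g_0$.

For $s=12$, consider the cap $q\ge47/48$, which has measure at least $15^{-d_0}$. On it, expanding the logarithm and using (4.1),
$$E\log g(\langle z,X_1\rangle,Y_1)=p^2E\{1+F(Y_1)\}^2\Big\{\cosh(12q)-1-\frac{\cosh12-1}2\Big\}+O(p^3)\ge22000p^2 .$$
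Jensen's inequality gives $\mathcal K(12)\ge22000np^2-d_0\log15\ge d_0$. The function $\mathcal K$ is continuous, and it is nondecreasing by data processing. So there are $s_1<s_2$ with $\mathcal K(s_1)=L_0$ and $\mathcal K(s_2)=\sqrt{d_0}$.

*Recovery of $w$.* Draw $z$ from the posterior of $w$ given the first $n-1$ rows, and put $\varrho:=E\langle z,w\rangle^2$. Define $\varrho_0$ in the same way, using only $X_1^\perp,\dots,X_{n-1}^\perp$. We claim that
$$\varrho\ge c\mathcal K^2/d_0\ \text{ on }[s_1,s_2],\qquad\varrho_0\ge c\ \text{ at }s_2.\tag{4.5}$$

Let $\ell$ be $\log\int\mathcal L\,d\sigma_H$ computed from $n-1$ rows. Inserting one row changes such a logarithm by the logarithm of a posterior average of $g$, which has second moment at most $Cp^2$. Thus $E\ell=\mathcal K+o(1)$, and the Efron–Stein inequality bounds the variance of $\ell$ given $(\xi,H,w)$ by $Cnp^2$. The conditional mean depends only on $\xi$ and, by (4.3), varies by at most $CL$. So $\mathrm{Var}\,\ell\le Cd_0$, and Cantelli's inequality gives
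$$P[\ell\ge\mathcal K/2]\ge c\mathcal K^2/d_0 .$$
By (4.4), the contribution of $[\,|q|\le1/12\,]$ to $e^\ell$ exceeds $e^{\mathcal K/2}/2$ with probability at most $3e^{-\mathcal K/2}$. This is negligible because $\mathcal K\ge L_0$. With probability at least $c\mathcal K^2/d_0$, therefore, half of the posterior mass has $|q|>1/12$. This proves the first claim. The same argument with $g_0$ proves the second, since $\mathcal K_0(s_2)\ge\sqrt{d_0}/2$ by (4.3).

*Width of the threshold.* Let $M$ be the posterior mean of $ww^{\mathsf T}$ given the first $n-1$ rows. Then
$$E\|M\|^2=\varrho,\qquad E\langle v_nw,MX_n\rangle=\sqrt s\,p\varrho,\qquad E\|MX_n\|^2\le C\varrho .$$
By the Cauchy–Schwarz inequality, $E\|E[v_nw\mid\mathbf X,\xi,H]\|^2\ge cp^2\varrho$. Increasing the signal strength in $\mathbf Y$ alone cannot decrease $\mathcal K$. Applying (2.2) to $\mathbf X^\perp$ and using (4.5), we get
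$$\mathcal K'\ge cnp^2\varrho\ge c\mathcal K^2\quad\text{on }[s_1,s_2].$$
Integrating $(-1/\mathcal K)'\ge c$ gives $s_2-s_1\le C/L_0$.

*The gain from $\mathbf Y$.* Take $s=s_2$. The $Y_i$ are independent, so $\mathcal K-\mathcal K_0\ge nI(Y_n;\mathbf X^\perp\mid\xi,H)$. With $z$ drawn as in the definition of $\varrho_0$,
$$E\big[e^{-\langle z,X_n\rangle^2/2}\mid Y_n,\xi,H\big]=2^{-1/2}\big(1-p\{1+F(Y_n)\}E(1-e^{-sq^2/4})\big).$$
Pinsker's inequality, applied to this bounded statistic, gives $I(Y_n;\mathbf X^\perp\mid\xi,H)\ge cp^2\varrho_0^2\,EF(Y_n)^2$. Now use (4.5). $\square$

The next lemma shows that this gain is lost when $\xi$ is unknown. The one after it shows that the gain survives when $H$ is unknown. Both are uniform in $s$.

**LEMMA 4.2.** $\mathrm{KL}(\bar Q\|Q^0)\le\mathcal K_0+o(L)$.

PROOF. Revealing $H$, and then $w$, bounds the left side by $\mathcal K_0+I(\mathbf Y;\mathbf X^\perp\mid H,w)$. Given $(\xi,H,w)$, a pair $(Y_i,X_i^\perp)$ has density $1+pFh/g_0$ with respect to the product of its marginals, and these marginals do not depend on $\xi$.

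Let $\xi'$ be an independent copy of $\xi$, and put $\chi:=E\{h(\zeta)^2/g_0(\zeta)\}\le C$. The inequality $\mathrm{KL}\le\log(1+\chi^2\text{-divergence})$ gives
$$I(\mathbf Y;\mathbf X^\perp\mid H,w)\le\log E\Big(1+\chi p^2\sum_A\xi_A\xi'_A\gamma_A\Big)^n\le\log4+C\sum_A(np^2\gamma_A)^2 .$$
Here $\log4$ pays for replacing $\xi$ and $\xi'$ by unrestricted random signs. By (4.2), the sum is at most $p^2L$. $\square$

**LEMMA 4.3.** $\mathcal K-o(L)\le E\,\mathrm{KL}(Q_\xi\|Q^0)\le\mathcal K$.

PROOF. The upper bound is data processing. For the lower bound we construct a substitute for $\mathcal L$ that does not involve $H$.

Let $n_1:=\lceil n/r\rceil$. Let the rows of $\hat H$ be unit eigenvectors of $n_1^{-1}\sum_{i\le n_1}X_iX_i^{\mathsf T}$ for its $r$ largest eigenvalues, in increasing order. Under either law, given the frame, the corresponding population eigenvalues are $1+s\alpha_j^2$. They are separated from each other and from the rest by at least $1/(2r^2)$. The sub-Gaussian covariance bound [Vershynin (2018), Section 4.7] gives an operator norm error at most $C\{(d+nr^{-28})/n_1\}^{1/2}$, except with probability $2\exp(-nr^{-28})$. By the Davis–Kahan theorem, the event
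$$\mathcal G:=\big[\,\|\Sigma_*\hat H-H\|_{\rm op}\le r^{-10}\,\big]$$
fails with at most that probability. Here $\Sigma_*$ is the diagonal sign matrix that minimizes the norm.

For a unit vector $z\in\mathbb R^d$ and a diagonal sign matrix $\Sigma$, put
$$x_i:=\langle z,X_i\rangle,\qquad\hat Y_i:=\Sigma\hat H(I_d-zz^{\mathsf T})X_i,\qquad T:=\sum_{i>n_1}x_i\hat Y_i,$$
$$\mathcal L^*(z,\Sigma):=\prod_{i\le n_1}g_0(x_i)\prod_{i>n_1}g(x_i,\hat Y_i)\,\exp\Big\{-\frac{\|T\|^2}n-n\big(\|\hat Hz\|-\tfrac14\big)_+\Big\}.$$
The exponential factor penalizes directions that are not orthogonal to the rows of $H$.

*Behavior under $Q^0$.* We show that
$$Q^0\mathcal L^*(z,\Sigma)\le2.\tag{4.6}$$
Condition on $H$, and put $a:=Hz$ and $t:=\|a\|$. Given $u_i$ and the earlier rows, $x_i$ is normal with variance 1 and mean $\mu_i:=\sqrt s\langle a,u_i\rangle$. For $i>n_1$, it is conditionally independent of $\hat Y_i$.

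Each factor $g$ or $g_0$ has conditional first and second moments at most $1+Cp$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $2\exp(Cnp-nr^{-28}/2)\le1$ to (4.6). If $t>1/2$, then $\mathcal G$ contributes at most $\exp(Cnp-n/5)\le1$.

Suppose that $t\le1/2$, and put $y_i:=r^{-2}\langle a,\Sigma_*\hat H(I_d-zz^{\mathsf T})X_i\rangle$. Since $\|T\|$ does not depend on $\Sigma$,
$$\|T\|^2/n\ge\sum_{i>n_1}x_iy_i-nr^{-4}t^2/4 .$$
Condition on the first $n_1$ rows, assume $\mathcal G$, and let $i>n_1$. Integrating out $x_i$ by means of (4.1),
$$\begin{aligned}E\,g(x_i,\hat Y_i)e^{-x_iy_i}&=E\,e^{-\mu_iy_i+y_i^2/2}\big(1+p\{1+F(\hat Y_i)\}\{\cosh(\sqrt s(\mu_i-y_i))-1\}\big)\\&\le1-E\mu_iy_i+C(r^{-4}+p)t^2 .\end{aligned}$$
The inequality holds because $|\mu_i|\le Ct$ and $y_i$ has sub-Gaussian norm at most $Cr^{-2}t$. Moreover,
$$E\mu_iy_i\ge sr^{-2}\Big\{(1-t^2)\sum_j\alpha_j^2a_j^2-r^{-10}t^2\Big\}\ge\frac{t^2}{3r^3}.$$
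The first $n_1$ factors are independent, with means at most $1+Cpt^2$. So $\mathcal G$ contributes at most
$$\exp\{Cn(r^{-4}+p)t^2-(n-n_1)t^2/(3r^3)\}\le1,$$
which proves (4.6).

*Reduction to the true direction.* Average $\mathcal L^*$ over uniform $z$ and $\Sigma$. The result is a function of $(\mathbf X,\xi)$ alone. By (4.6) and the entropy inequality,
$$E\,\mathrm{KL}(Q_\xi\|Q^0)\ge E\log\int\mathcal L^*(z,\Sigma_*)\,dz-(r+1)\log2 .$$

For uniform $z$, the normalized projection on $\ker H$ has law $\sigma_H$, is independent of $Hz$, and lies within $2\|Hz\|$ of $z$. The density of $Hz$ is radially decreasing on the unit ball, so $P[\|Hz\|\le\delta]\ge\delta^r$. Also, $\log\mathcal L^*$ is Lipschitz in $z$ with constant at most $n^C(1+\|\mathbf X\|^4)$. Taking $\delta$ to be a sufficiently high negative power of $n$, we may replace $dz$ by $d\sigma_H$ at a cost of $Cr\log n$.

The posterior density of $w$ given $(\mathbf X,\xi,H)$, with respect to $\sigma_H$, is proportional to $\mathcal L$. Jensen's inequality therefore gives
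$$E\,\mathrm{KL}(Q_\xi\|Q^0)\ge\mathcal K-Cr\log n-E\log\frac{\mathcal L(w)}{\mathcal L^*(w,\Sigma_*)}.\tag{4.7}$$
Since $r\log n=o(L)$, it remains to bound the last expectation by $o(L)$.

*Behavior at the true direction.* Take $z=w$ and $\Sigma=\Sigma_*$, and condition on $(\xi,H,w)$. Given the earlier rows and $(I_d-ww^{\mathsf T})X_i$, the variable $x_i$ has the even density $g(\cdot,Y_i)$ with respect to $\mathcal N(0,1)$. The summands of $T$ are thus orthogonal, and $E\|T\|^2/n\le Cr$. The other penalty vanishes on $\mathcal G$. Each remaining term is a conditional divergence, which we bound by $\chi^2$. The first $n_1$ rows contribute at most $CL/r$, and each later row contributes at most $Cp^2E\{F(Y_i)-F(\hat Y_i)\}^2$. The total contribution of $\mathcal G^c$ is at most $CnP(\mathcal G^c)=o(1)$.

Condition on the first $n_1$ rows and assume $\mathcal G$. Then $\hat Y_i=\tilde HX_i$ with $\|\tilde H-H\|_{\rm op}\le r^{-10}$, so $(E\|\hat Y_i-Y_i\|^4)^{1/2}\le Cr^{-19}$. Given $\theta_i$, every convex combination of $Y_i$ and $\hat Y_i$ is Gaussian, with bounded mean and with covariance within $3r^{-10}$ of $I_r$ in operator norm. Its $\chi^2$ divergence from $\mathcal N(0,I_r)$ is therefore bounded. Integrating $\nabla F$ along the segment and applying the Cauchy–Schwarz inequality twice,
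$$E\{F(Y_i)-F(\hat Y_i)\}^2\le Cr^{-19}\sum_{j\le r}\|\partial_jF\|_8^2,$$
where the norms are under $\mathcal N(0,I_r)$.

Under that law, the variables $\tanh(\sqrt s\,\alpha_jy_j)$ are independent, symmetric, and at most $(12/r)^{1/2}|y_j|$ in absolute value. As $f_\xi$ is multilinear, the contraction principle lets us replace them, one at a time, by $(12/r)^{1/2}y_j$. Hypercontractivity then gives $\|\partial_jF\|_8^2\le(84/r)^m/(16r)$. Since $EF(Y_i)^2\ge(c/r)^m/(16r)$, the later rows contribute at most $C^mr^{-18}L=o(L)$ in all. $\square$

**THEOREM 4.1 (The lower bound).** *Let $D\ge5$. For every large $n$ there is a dimension $d=n^{1-o(1)}$ in which every estimator $\mathbf t$ satisfies*
$$\sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t,\boldsymbol\theta)\ge e^{-131\kappa_n}.$$

PROOF. Put
$$\mathcal I(s):=I(\xi;\mathbf X)=E\,\mathrm{KL}(Q_\xi\|Q^0)-\mathrm{KL}(\bar Q\|Q^0).$$
By Lemmas 4.1–4.3 and (4.2), $\mathcal I(s_1)\le L_0$ and $\mathcal I(s_2)\ge cL(s_2)\ge2L_0$. Since $s_2-s_1\le C/L_0$, there is an $s\in[s_1,s_2]$ with $\mathcal I'(s)\ge cL_0^2$. At this $s$, by (2.1), the Bayes risks without and with knowledge of $\xi$ differ by
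$$2s\,\mathcal I'(s)/n\ge cp^4r^{-10}=cr^{-130}.$$

The Bayes rule given $\xi$ is equivariant, so its Bayes risk is at least $E\psi(\boldsymbol\theta)$. The average risk of $\mathbf t$ is at least the Bayes risk without knowledge of $\xi$. Hence $E\,D_n(\mathbf t,\boldsymbol\theta)\ge cr^{-130}\ge e^{-131\kappa_n}$. $\square$

Theorems 3.2 and 4.1 together prove (1.1).
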